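# Sharp Large Deviations and the Value of Feedback in Bandit Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player tries to collect at least $nx$ in $n$ rounds of a bandit. The exponential rate of the best probability of success is attained by a schedule fixed in advance. We find the probability itself, and so measure what is gained by watching the rewards. The Bahadur–Rao prefactor $n^{-1/2}$ is replaced by $n^{-1/(2p)}$, where $p\in[1,\infty]$ is the curvature of the upper envelope of the arms' cumulant functions divided by that of the optimal arm. The constant is a limit of $L^p$ norms. When two cumulant functions cross with different slopes, $p=\infty$. Chernoff's bound is then sharp up to a constant, and play in $B$ batches gives the prefactor $n^{-2^{-B}}$. With a continuum of arms, every intermediate exponent occurs. As an application we find the missing factor in the optimal exponential bound for martingales whose increments have range one.

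## 1. Introduction

In a bandit problem, a player picks an arm in each round and receives a reward drawn from the law of that arm. Let $S_n^\theta$ be the total reward after $n$ rounds under a strategy $\theta$. For two arms with ordered moment generating functions, Chen, Feng and Zhang [8] proved a large deviation principle for the maximal probabilities. In particular,
$$V_n(nx):=\sup_\theta P(S_n^\theta\ge nx)=e^{-nI(x)+o(n)}$$
for levels $x$ between the larger mean and the top of the support. Their central limit theorem depends essentially on feedback. Their large deviation lower bound, in contrast, uses only schedules that never look at a reward. This raises three questions.

(a) **Sharp asymptotics.** What is hidden in the term $o(n)$?

(b) **Value of feedback.** By what factor does the best strategy beat the best fixed schedule?

(c) **Number of looks.** How often must the player look at the rewards to obtain that factor?

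For a single arm, Bahadur and Ranga Rao [3] showed that Chernoff's bound is too large by a factor of order $\sqrt n$. The same factor can be recovered in Hoeffding's inequalities, both for independent sums (Talagrand [17]) and for martingales with fixed bounds on the increments (Bentkus [5]). For controlled sums, the exponential rate comes from duality with risk-sensitive control, as in Pham [15]. Exact answers are known for complete markets (Kulldorff [11], Browne [7]).

The closest work on polynomial factors concerns arms that all have mean zero. Gurel-Gurevich, Peres and Zeitouni [10] showed that control of the variance can change the exponent of the probability of ending near the origin. Armstrong and Zeitouni [1] identified that exponent through a nonlinear eigenvalue problem. In a large deviation the player also controls the drift, and pays for doing so. We have not found a general Bahadur–Rao theorem for this situation.

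Our first result is such a theorem, for a compact family of arms with no ordering assumption. Let $\Lambda$ be the maximum of the arms' cumulant functions and let $\Lambda'(\lambda)=x$. Let $\sigma^2$ be the variance of the maximizing arm after exponential tilting by $\lambda$. For continuous rewards, under conditions (R) and (S) below,
$$V_n(nx)\sim \frac{K\,e^{-nI(x)}}{(2\pi\sigma^2n)^{1/(2p)}},\qquad p=\frac{\Lambda''(\lambda)}{\sigma^2}.\tag{1.1}$$
Feedback is therefore worth a factor of order $n^{(1-1/p)/2}$.

Our second result treats the corners of $\Lambda$, which already occur for two normal arms. There (1.1) holds with $p=\infty$, and feedback is worth a factor of order $\sqrt n$.

Our third result shows that, at a corner, $\log_2\log n+O(1)$ batches are necessary and sufficient to obtain this factor.

Section 2 describes the model and a basic lemma. Section 3 states the theorems and Section 4 gives applications. The proofs are in Section 5.

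## 2. Basic Settings

The arms form a compact metric space $\mathcal A$, possibly finite. Arm $a$ has reward law $F_a$, which is weakly continuous in $a$. Put
$$\Lambda_a(s)=\log\int e^{sw}F_a(dw),\qquad \Lambda(s)=\sup_a\Lambda_a(s),\qquad I(x)=\sup_s\{sx-\Lambda(s)\}.$$
We assume that $\Lambda$ is finite on $\mathbb R$. Then $\Lambda_a(s)$ and its $s$-derivatives are jointly continuous in $(a,s)$.

A strategy $\theta=(\vartheta_i)$ is a predictable $\mathcal A$-valued sequence on some filtered probability space. Given the past, the $i$th reward has law $F_{\vartheta_i}$. We write $V_n(t)=\sup_\theta P(S_n^\theta\ge t)$. Lower tails are obtained by changing signs.

Fix $\lambda>0$, and let $x_-\le x_+$ be the one-sided derivatives of $\Lambda$ at $\lambda$. For $x\in[x_-,x_+]$ we have $I(x)=\lambda x-\Lambda(\lambda)$. Define the *cost* of arm $a$ by
$$c_a=\Lambda(\lambda)-\Lambda_a(\lambda)\ge0,$$
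and call $a$ *optimal at $\lambda$* if $c_a=0$. Let $X_a$ have the tilted law $e^{\lambda w-\Lambda_a(\lambda)}F_a(dw)$. The symbols $\tilde P$ and $\tilde E$ refer to the bandit with these tilted laws.

We study the ratio of $V_n$ to Chernoff's bound,
$$u_n(t)=e^{\lambda t-n\Lambda(\lambda)}V_n(t),\qquad u_0(t)=e^{\lambda t}1_{\{t\le0\}}.$$
Thus $V_n(nx)=u_n(nx)e^{-nI(x)}$ for $x\in[x_-,x_+]$.

Exact constants require a smoothing condition.

**(S)** There is $\delta>0$ such that, for every $a$, the minimum of $F_a$ and its translate by $h$ has mass at least $\delta$. This is required either for all $h\in(0,\delta]$, in which case we set $\mathbb G=\mathbb R$, or for $h=1$ with all rewards integer valued, in which case we set $\mathbb G=\mathbb Z$.

For finitely many arms, (S) holds if each has an absolutely continuous component. It also holds if each is integer valued with two adjacent atoms. Norms $\|\cdot\|_p$ are taken over $\mathbb G$, with Lebesgue or counting measure.

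The letters $c,C$ denote positive constants that may change from line to line. We write $\asymp$ when a ratio stays between two such constants for large $n$. The variable $\xi$ is standard normal, with distribution function $\Phi$.

**Lemma 2.1.** For bounded, nonnegative, upper semicontinuous $f$, let
$$Tf(t)=\sup_a e^{-c_a}Ef(t-X_a).$$

1. The operator $T$ is monotone, subadditive and positively homogeneous. It commutes with translations and does not increase supremum distances. Moreover $u_n=T^nu_0$, and for each strategy
$$e^{\lambda t-n\Lambda(\lambda)}P(S_n^\theta\ge t)=\tilde E\Big[e^{-\sum_{i\le n}c_{\vartheta_i}}\,u_0(t-S_n^\theta)\Big].\tag{2.1}$$
2. We have $u_n(t)\le\min\{1,e^{Cn-\lambda|t|}\}$.
3. Under (S), for $t,t'\in\mathbb G$ and $m\ge1$,
$$|u_{n+m}(t)-u_{n+m}(t')|\le C(1+|t-t'|)\,m^{-1/2}\|u_n\|_\infty .$$

## 3. Main Results

### 3.1. Regular points

We call $\lambda$ *regular* if the following holds.

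**(R)** There are $x$, $v$ and $\sigma^2>0$ such that
$$\Lambda(\lambda+s)=\Lambda(\lambda)+xs+\tfrac12vs^2+O(|s|^3)\quad(s\to0),\qquad |\operatorname{Var}X_a-\sigma^2|\le C\sqrt{c_a}\quad(a\in\mathcal A).$$

Put
$$p=v/\sigma^2,\qquad \gamma=1/(2p).$$
The cumulant function of an optimal arm touches $\Lambda$ from below at $\lambda$, so $p\ge1$.

**Theorem 3.1.** Assume (R).

1. For every $R>0$, $u_n(t)\asymp n^{-\gamma}$ uniformly in $|t-nx|\le R\sqrt n$. In particular,
$$V_n(nx)\asymp n^{-1/(2p)}e^{-nI(x)}.$$
2. If (S) also holds, then $K=\lim_n\|u_n\|_p$ exists in $(0,\infty)$, and
$$\sup_{t\in\mathbb G}\Big|(2\pi\sigma^2n)^{1/(2p)}u_n(t)-Ke^{-(t-nx)^2/(2vn)}\Big|\to0 .$$
3. The supremum of $P(S_n^\theta\ge nx)$ over fixed schedules is $\asymp n^{-1/2}e^{-nI(x)}$.

**Remark 3.1.** For one continuous arm, $p=1$ and $\|u_n\|_1=1/\lambda$, which gives the formula of [3]. For finitely many arms, (R) holds with $p=1$ whenever the optimal arm is unique.

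Now let $\mathcal A\subset\mathbb R^d$. Suppose that the optimal arm $a^*$ is unique and interior, that $\Lambda_a(s)$ is $C^3$ near $(a^*,\lambda)$, and that $Q=-\nabla_a^2\Lambda_a(\lambda)$ is positive definite at $a^*$. Then $c_a\ge c|a-a^*|^2$, and the implicit function theorem gives (R) with
$$v=\sigma^2+b^{\top}Q^{-1}b,\qquad b=\nabla_aEX_a\big|_{a=a^*}.\tag{3.1}$$
So for smooth families, feedback gains a power of $n$ unless $b=0$.

**Remark 3.2.** The order in part 1 is attained by an explicit strategy. With $k$ rounds left and $kx+y$ still to collect, it pulls an arm that is optimal at $\lambda+s$. Here $s$ is approximately $y/(vk)$, and its exact value is given in (5.6).

### 3.2. Corners

We call $\lambda$ a *corner* if $x_-<x_+$. The rate function is then affine on $[x_-,x_+]$. By Danskin's theorem on derivatives of a maximum, there are optimal arms $a_\pm$ with $EX_{a_\pm}=x_\pm$.

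**Theorem 3.2.** Let $\lambda$ be a corner, and let $\mathcal C\subset(x_-,x_+)$ be compact.

1. We have $u_n(t)\asymp1$ uniformly in $t/n\in\mathcal C$.
2. Under (S), $\|u_n\|_\infty$ decreases to some $K>0$, and $u_n(t)\to K$ uniformly over $t\in\mathbb G$ with $t/n\in\mathcal C$.
3. Assume (S) and that there are just two arms, and put $\sigma_\pm^2=\operatorname{Var}X_{a_\pm}$. If $t_n\in\mathbb G$ and $(t_n-nx_\pm)/(\sigma_\pm\sqrt n)\to z$, then $u_n(t_n)\to K\Phi(\mp z)$.

For two continuous arms, therefore, $V_n(nx)\sim Ke^{-nI(x)}$ with a single constant throughout $(x_-,x_+)$. At the two endpoints the constant is $K/2$.

**Remark 3.3.** If one of two arms pays a constant, a case excluded by (S), then $V_n$ is a finite-time ruin probability. Parts 2 and 3 are the analogues, for two random arms, of the Cramér–Lundberg and Segerdahl approximations [2].

### 3.3. Limited feedback

A strategy with $B$ batches splits the rounds into at most $B$ consecutive blocks. The length of each block, and the arms used in it, are chosen at its start and may depend on earlier rewards. Let $V_n^B(t)$ be the maximal probability over such strategies. The case $B=1$ is that of fixed schedules.

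**Theorem 3.3.** Assume (S), let $\lambda$ be a corner, and let $x\in(x_-,x_+)$. There are $c$, $C$ and $n_0$ such that, for all $n\ge n_0$ and all $B\ge1$,
$$c\,n^{-2^{-B}}e^{-nI(x)}\le V_n^B(nx)\le C\,n^{-2^{-B}}e^{-nI(x)}.$$
Hence $V_n^{B_n}(nx)\asymp V_n(nx)$ if and only if $B_n\ge\log_2\log n-O(1)$.

The batch lengths in the proof are built from iterated square roots. Similar grids appear in multistage sampling [4] and in batched regret minimization [14].

## 4. Applications

### 4.1. Two arms and Parrondo's paradox

Take two arms **L** and **R** with different laws. The function $\Lambda_L-\Lambda_R$ is analytic, so its zeros are isolated. Simple zeros are corners. Away from the zeros, and at zeros of order at least three, (R) holds with $p=1$.

Our theorems thus cover every level between the larger mean and the top of the support, except those that come from zeros of order exactly two. At such a zero, the tilted arms have equal means and unequal variances. This is the variance control problem of [1, 10], and we do not treat it.

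When $p=1$, feedback gains only a constant factor. That factor usually exceeds one.

**Corollary 4.1.** Suppose that $\mathcal A$ is finite, (S) holds, and $a^*$ is the only optimal arm at $\lambda$. Let $S_n^*$ be the total reward from always pulling $a^*$, and let $x=\Lambda'(\lambda)$. Then
$$\lim_n\frac{V_n(nx)}{P(S_n^*\ge nx)}=\sup_m\frac{\|u_m\|_1}{\|u_0\|_1}<\infty .$$
The limit equals $1$ if and only if $a^*$ stochastically dominates every other arm.

For example, let the generating functions of **L** and **R** be $(1+3z+z^3)/5$ and $(2+z+2z^2)/5$. Their difference is $(z-1)(z^2-z+1)/5$, so the ordering assumption of [8] holds. But **R** is more likely than **L** to pay at least $2$. Hence the limit exceeds $1$ for every $x\in(6/5,3)$.

It is shown in [8] that two independent losing arms cannot be combined into a game that wins on average. A Parrondo effect does survive in the probability of being ahead. The arms $N(-2,1)$ and $N(-4,5)$ have a corner at $\lambda=1$, with $x_\pm=\pm1$. The orders of $P(S_n^\theta\ge0)$ are as follows.

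| Play | Order |
|---|---|
| first arm only | $n^{-1/2}e^{-2n}$ |
| second arm only | $n^{-1/2}e^{-8n/5}$ |
| best fixed schedule | $n^{-1/2}e^{-3n/2}$ |
| best strategy with one look | $n^{-1/4}e^{-3n/2}$ |
| best strategy | $e^{-3n/2}$ |

### 4.2. Martingales with increments of range one

Let $\mathcal M$ be the class of martingales with $M_0=0$ and $A_i\le M_i-M_{i-1}\le A_i+1$ for some predictable $A_i$. This is the class behind McDiarmid's inequality. The optimal exponential bound is $P(M_n\ge nx)\le e^{-nI(x)}$, where
$$\Lambda(\lambda)=\log\frac{e^\lambda-1}{\lambda}+\frac{\lambda}{e^\lambda-1}-1;\tag{4.1}$$
see Rio [16]. Bentkus [6] obtained a factor $n^{-1/2}$ in front of the weaker Gaussian bound $e^{-2nx^2}$. In front of the optimal bound, the correct factor is different.

**Corollary 4.2.** For $x\in(0,1)$, let $\lambda>0$ solve $\Lambda'(\lambda)=x$, and put
$$r=\frac1\lambda-\frac1{e^\lambda-1},\qquad h=\Big(\frac{\lambda/2}{\sinh(\lambda/2)}\Big)^2,\qquad p=1+\frac{(1-h)^2}{\lambda^2h\,r(1-r)}.$$
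Then
$$\sup_{M\in\mathcal M}P(M_n\ge nx)\asymp n^{-1/(2p)}e^{-nI(x)}.$$
Over sums of independent centred variables of range at most one, the supremum is $\asymp n^{-1/2}e^{-nI(x)}$.

As $x$ runs through $(0,1)$, the exponent $1/(2p)$ takes every value in $(0,1/2)$. In particular, no constant multiple of the worst independent tail bounds the martingale tail.

### 4.3. Reaching an investment target

Let $F_a=N(a\mu-a^2/2,\,a^2)$, where $\mu>0$ and $a$ ranges over a compact interval in $(0,\infty)$. This is the logarithmic return from holding exposure $a$ for one period. Suppose that $\lambda<1$ and that $a^*=\mu/(1-\lambda)$ is an interior arm. Then $\Lambda(s)=\mu^2s/(2(1-s))$ near $\lambda$, so
$$x=\frac{\mu^2}{2(1-\lambda)^2},\qquad p=\frac1{1-\lambda}.$$
The prefactor is $n^{-\mu/(2\sqrt{2x})}$.

This gives an independent check on Theorem 3.1. With continuous and unrestricted trading, the optimal probability is exactly $\Phi(\Phi^{-1}(e^{-nx})+\mu\sqrt n)$ [7, 11]. Expanding this expression gives the same power of $n$. Formula (3.1) also applies to incomplete markets.

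## 5. Proofs

### 5.1. Proof of Lemma 2.1

(1) The properties of $T$ are immediate, and (2.1) is a change of measure. For $f$ as in the lemma, $e^{-c_a}Ef(t-X_a)$ is upper semicontinuous in $(a,t)$. Hence $Tf$ is upper semicontinuous, and the supremum has a Borel maximizer. Backward induction in (2.1) gives $u_n=T^nu_0$.

(2) For $s\ge0$, the process $e^{sS_n^\theta-n\Lambda(s)}$ is a supermartingale, so $V_n(t)\le e^{n\Lambda(s)-st}$. Take $s=0$, $\lambda$ and $2\lambda$.

(3) We use Mineka's coupling [12]. The laws $F_a$ are tight, so the tilted laws have overlap at least some $\delta'>0$ for the shifts $h$ in (S). Choose a measure $\nu$ of mass $\delta'$ such that both $\nu$ and its translate $\nu_h$ lie below the law of $X_a$. Then $(\nu+\nu_h)/2$ also lies below that law. We can therefore couple two copies of $X_a$ so that their difference is $h$, $-h$ or $0$, with probabilities $\delta'/2$, $\delta'/2$ and $1-\delta'$.

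Put $\omega_n(j)=\sup_{t\in\mathbb G}|u_n(t+jh)-u_n(t)|$. Then $\omega_n(0)=0$, and since $e^{-c_a}\le1$,
$$\omega_{n+1}(j)\le(1-\delta')\omega_n(j)+\tfrac{\delta'}2\big(\omega_n(j-1)+\omega_n(j+1)\big),\qquad j\ge1.$$
So $\omega_{n+m}(j)$ is at most $\|u_n\|_\infty$ times the probability that a lazy simple random walk started at $j$ avoids $0$ for $m$ steps. By reflection, this probability is at most $Cj/\sqrt m$. Finally, write $|t-t'|=jh$ with an admissible $h$ and $j\le C(1+|t-t'|)$. ∎

We also record a consequence of the Berry–Esseen theorem. Let $\Sigma$ be a sum of $k$ independent tilted rewards, with variance at least $ck$. It falls in any unit interval with probability at most $C(k+1)^{-1/2}$. Hence, for $f\ge0$,
$$Ef(t-\Sigma)\le C(k+1)^{-1/2}\|f\|_*,\qquad \|f\|_*:=\sum_{j\in\mathbb Z}\sup_{[j,j+1]}f.\tag{5.1}$$

### 5.2. Proof of Theorem 3.1

Centre the problem by setting
$$\zeta_a=X_a-x,\qquad \bar Tf(y)=\sup_ae^{-c_a}Ef(y-\zeta_a),\qquad w_n(y)=u_n(nx+y).$$
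Then $w_n=\bar T^nw_0$.

The main idea is that $w_n^p$ nearly solves the heat equation. A power transformation of this kind is used in portfolio theory by Zariphopoulou [18]. Comparison of a Bellman recursion with self-similar barriers is used in [1], and the telescoping argument of Lemma 5.3 follows [8, 13].

**Lemma 5.1.** There are $s_0\in(0,\min\{1,\lambda\}]$ and $C_0$ with the following property. Let $|s|,|q|,\eta\le s_0$, and let $D$ satisfy
$$|D(\zeta)|\le|\zeta|,\qquad |D(\zeta)-s\zeta-\tfrac12q\zeta^2|\le\eta(1+|\zeta|^3).$$
Then
$$\Big|\log\sup_ae^{-c_a}Ee^{D(\zeta_a)}-\tfrac12vs^2-\tfrac12\sigma^2q\Big|\le C_0\big(|s|^3+|q|^{3/2}+\eta\big).$$
The same bound holds if the supremum is replaced by the value at any arm that is optimal at $\lambda+s$.

*Proof.* Put $M_a(s)=e^{-c_a}Ee^{s\zeta_a}$. By (R) and the convexity of $\Lambda$,
$$M(s):=\sup_aM_a(s)=e^{\Lambda(\lambda+s)-\Lambda(\lambda)-xs}=1+\tfrac12vs^2+O(|s|^3),\qquad M(s)\ge1.$$
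Let $b_a=E\zeta_a$. Jensen's inequality gives $-c_a+b_as\le Cs^2$ for $|s|\le1$. The $b_a$ are bounded, so taking $s$ to be a small fixed multiple of $b_a$ yields $b_a^2\le Cc_a$. The $c_a$ are bounded as well. Hence
$$M_a''(0)=\sigma^2+O(\sqrt{c_a}),\qquad M_a(s)\le e^{-c_a}+|b_as|+Cs^2\le1-c\,c_a+Cs^2.$$
Write $d_a=M(s)-M_a(s)\ge0$. The second inequality gives
$$c_a\le C(d_a+s^2).\tag{5.2}$$

Let $\varepsilon=|s|+|q|^{1/2}$ and $\rho=D(\zeta_a)-s\zeta_a$. We have $|\rho|\le2|\zeta_a|$ and $|e^\rho-1-\rho|\le\rho^2e^{|\rho|}$. So, uniformly in $a$,
$$\begin{aligned}e^{-c_a}Ee^{D(\zeta_a)}&=M_a(s)+\tfrac12qM_a''(s)+O(q^2+\eta)\\&=M(s)-d_a+\tfrac12\sigma^2q+O\big(\varepsilon^2\sqrt{d_a}+\varepsilon^3+\eta\big),\end{aligned}$$
where the second line uses (5.2). Now $C\varepsilon^2\sqrt{d_a}-d_a\le C^2\varepsilon^4$, and $d_a=0$ for an arm that is optimal at $\lambda+s$. Both the supremum and the value at such an arm therefore equal
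$$1+\tfrac12vs^2+\tfrac12\sigma^2q+O(\varepsilon^3+\eta).$$
Take logarithms, with $s_0$ small. ∎

We next construct barriers. Let $A=C_0+1$, and fix $0<s_+<s_-\le\min\{s_0,v/(12A)\}$. Define
$$H_\pm(s)=\tfrac12vs^2\pm A|s|^3,\qquad J_\pm(z)=\max_{|s|\le s_\pm}\{sz-H_\pm(s)\},$$
$$\psi_m^\pm(y)=m^{-\gamma}\exp\big\{-mJ_\pm(y/m)\mp A'm^{-1/2}\big\},$$
where $A'$ is chosen in the next lemma.

On $[-s_\pm,s_\pm]$ we have $v/2\le H_\pm''\le3v/2$. The derivative $J_\pm'$ is the inverse of $H_\pm'$, truncated to this interval. It is odd, nondecreasing and Lipschitz, and it is constant on each side outside a bounded interval. Moreover,
$$|J_\pm''-1/v|\le C|J_\pm'|\ \text{ a.e.},\qquad \partial_r\big[rJ_\pm(y/r)\big]=-H_\pm\big(J_\pm'(y/r)\big).\tag{5.3}$$
In particular,
$$m^\gamma\psi_m^\pm(z\sqrt m)\to e^{-z^2/(2v)}\quad\text{locally uniformly in }z.\tag{5.4}$$

**Lemma 5.2.** There are $A'>0$ and $N$ such that $\bar T\psi_m^+\le\psi_{m+1}^+$ and $\bar T\psi_m^-\ge\psi_{m+1}^-$ for all $m\ge N$.

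*Proof.* Fix $y$ and a sign, and omit the sign from $J$, $H$ and $\psi$. Put $s=J'(y/m)$ and $D(\zeta)=\log\psi_m(y-\zeta)-\log\psi_m(y)$. By (5.3), for almost every $\zeta$,
$$\Big|D''(\zeta)+\frac1{vm}\Big|\le\frac Cm\Big(|s|+\frac{|\zeta|}m\Big).$$
For large $m$, Lemma 5.1 therefore applies with $q=-1/(vm)$ and $\eta=C(|s|/m+m^{-2})$. Since $\sigma^2/(2v)=\gamma$, it gives
$$\Big|\log\frac{\bar T\psi_m(y)}{\psi_m(y)}-\frac{vs^2}2+\frac\gamma m\Big|\le C_0|s|^3+C\big(|s|/m+m^{-3/2}\big).$$

For $r\in[m,m+1]$ we have $|J'(y/r)|\le|s|$ and $|J'(y/r)-s|\le C/m$. So (5.3) also gives
$$\log\frac{\psi_{m+1}(y)}{\psi_m(y)}=H(s)-\frac\gamma m\pm A'\big(m^{-1/2}-(m+1)^{-1/2}\big)+O\big(|s|/m+m^{-2}\big).$$
Subtracting, we obtain
$$\pm\log\frac{\psi_{m+1}(y)}{\bar T\psi_m(y)}\ge|s|^3+\frac{A'}4m^{-3/2}-C_1\big(|s|/m+m^{-3/2}\big),$$
with $C_1$ independent of $A'$. Since $C_1|s|/m\le|s|^3+(C_1/m)^{3/2}$, the right side is nonnegative when $A'$ is large. ∎

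*Proof of Theorem 3.1(1).* We have $w_0(y)\le e^{-s_+|y|}\le C\psi_N^+(y)$. By Lemma 5.2,
$$w_n\le C\psi_{n+N}^+.\tag{5.5}$$
This proves the upper bound.

The lower barrier does not lie below any multiple of $w_0$, which vanishes on a half-line. We use subadditivity instead. Since $s_->s_+$, the ratio $\psi_N^-/\psi_N^+$ tends to $0$ at $\pm\infty$. Hence there are $L$ and $C$ with
$$\psi_N^-(y)\le\tfrac12\psi_N^+(y)+Cw_0(y-L)\qquad(y\in\mathbb R).$$
Applying $\bar T^n$ gives
$$Cw_n(y-L)\ge\psi_{n+N}^-(y)-\tfrac12\psi_{n+N}^+(y),$$
and (5.4) completes the proof. ∎

The inequality for $\psi^+$ in Lemma 5.2 holds for every arm. The one for $\psi^-$ holds for any arm that is optimal at $\lambda+s$. So the same argument applies to the single strategy of Remark 3.2, with
$$s=J_-'\Big(\frac{y+L}{k-1+N}\Big).\tag{5.6}$$

The next lemma is a central limit theorem for the tilted bandit. Its limit is an $L^p$ norm.

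**Lemma 5.3.** Let $g\ge0$ be bounded and uniformly continuous, and put $g_n(y)=g(y/\sqrt n)$. If $k_n/n\to r\in[0,\infty)$, then, uniformly in $z$,
$$\bar T^{k_n}g_n(z\sqrt n)\to\big(E\,g(z+\sigma\sqrt r\,\xi)^p\big)^{1/p}.$$

*Proof.* Both sides are 1-Lipschitz in $g$ for the supremum norm. We may therefore assume that $g$ is smooth, with bounded derivatives and $\inf g>0$. The function
$$\phi(r,z)=p^{-1}\log E\,g(z+\sigma\sqrt r\,\xi)^p$$
then has bounded derivatives. Since $e^{p\phi}$ solves the heat equation,
$$\phi_r=\tfrac12v\phi_z^2+\tfrac12\sigma^2\phi_{zz}.$$
Put $f_k(y)=\exp\phi(k/n,y/\sqrt n)$. Apply Lemma 5.1 with $s=-\phi_z/\sqrt n$, $q=\phi_{zz}/n$ and $\eta=O(n^{-3/2})$. It gives $\bar Tf_k=f_{k+1}e^{O(n^{-3/2})}$ uniformly. Iterating $k_n$ times proves the lemma. ∎

*Proof of Theorem 3.1(2).* Let $\mathbb G_n=\mathbb G-nx$. The values of $\bar T^kf$ on $\mathbb G_{n+k}$ depend only on those of $f$ on $\mathbb G_n$. The properties in Lemma 2.1(1) hold for these restrictions. Put $U_n(z)=n^\gamma w_n(y)$, where $y$ is a point of $\mathbb G_n$ nearest to $z\sqrt n$.

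*Step 1: compactness.* Taking $|s|=n^{-1/2}$ in the definition of $J_+$, we get from (5.5) that $U_n(z)\le Ce^{-|z|}$ for large $n$. Lemma 2.1(3), applied from time $\lfloor n/2\rfloor$, gives
$$|U_n(z)-U_n(z')|\le C\big(|z-z'|+n^{-1/2}\big).$$
So every subsequence of $(U_n)$ has a uniformly convergent subsequence. Each limit is Lipschitz. By (5.4) and (5.5), each is at most $Ce^{-z^2/(2v)}$, with a common constant $C$.

*Step 2: every limit is Gaussian.* Suppose that $U_n\to U$ along a subsequence. Fix $\varepsilon\in(0,1)$, and pass to a further subsequence along which $U_{\lfloor\varepsilon n\rfloor}$ converges to some $\hat U$. Put $g_\varepsilon(z)=\varepsilon^{-\gamma}\hat U(z/\sqrt\varepsilon)$. Then
$$n^\gamma w_{\lfloor\varepsilon n\rfloor}(y)-g_\varepsilon(y/\sqrt n)\to0$$
uniformly on $\mathbb G_{\lfloor\varepsilon n\rfloor}$. By Lemma 5.3,
$$U(z)^p=E\,g_\varepsilon(z+\sigma\sqrt{1-\varepsilon}\,\xi)^p.$$
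Thus $\int g_\varepsilon^p=\int U^p$. Also $g_\varepsilon(z)^p\le C\varepsilon^{-1/2}e^{-z^2/(2\sigma^2\varepsilon)}$. As $\varepsilon\to0$, the measure $g_\varepsilon^p\,dz$ therefore converges weakly to $(\int U^p)\delta_0$. It follows that $U(z)=\kappa e^{-z^2/(2v)}$ for a constant $\kappa$, which is positive by part 1.

*Step 3: the constant is unique.* Fix $\varepsilon>0$. Take $n$ large in a subsequence with constant $\kappa$, and put $m=n+N$. We claim that
$$w_n\le(\kappa+\varepsilon)\psi_m^++\varepsilon\psi_{2m}^+\quad\text{on }\mathbb G_n.\tag{5.7}$$
For $|y|\ge R\sqrt n$, (5.3) gives
$$\log\frac{\psi_{2m}^+(y)}{\psi_m^+(y)}\ge mH_+\Big(J_+'\Big(\frac{R\sqrt n}{2m}\Big)\Big)-1,$$
and the right side tends to $R^2/(8v)-1$. For large fixed $R$, (5.7) therefore follows from (5.5) in this range. For $|y|\le R\sqrt n$, it follows from (5.4) and $U_n\to U$.

Now fix such an $n$, apply $\bar T^k$ to (5.7), and let $k\to\infty$. By Lemma 5.2 and (5.4), the constant of every other subsequence is at most $\kappa+2\varepsilon$. All the constants are therefore equal, and $U_n\to\kappa e^{-z^2/(2v)}$ uniformly.

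Finally, $\gamma p=1/2$, so dominated convergence gives
$$\|u_n\|_p^p=\int U_n^p\,dz\to\kappa^p\sqrt{2\pi\sigma^2}.$$
Hence $K=\kappa(2\pi\sigma^2)^\gamma$, as required. ∎

*Proof of Theorem 3.1(3).* Apply (2.1) to a schedule $a_1,\dots,a_n$. If $\sum c_{a_i}>\varepsilon n$, the right side is at most $e^{-\varepsilon n}$. Otherwise, (R) and the Cauchy–Schwarz inequality show that the tilted sum has variance at least $n(\sigma^2-C\sqrt\varepsilon)$. For small fixed $\varepsilon$, (5.1) then bounds the right side by $Cn^{-1/2}$.

For the lower bound, always pull an optimal arm. Its tilted law has mean $x$ and variance $\sigma^2>0$, so $P(S_n\ge nx)\asymp n^{-1/2}e^{-nI(x)}$ by the Bahadur–Rao theorem [3]. ∎

### 5.3. Proof of Theorem 3.2

We apply a sign rule, like the one in the central limit theorem of [8], to the tilted rewards. Let $\mathcal C'\subset(x_-,x_+)$ be a compact neighbourhood of $\mathcal C$, and let $x\in\mathcal C'$. Put $Y_k=S_k-kx$. Pull $a_+$ when $Y_k\le0$, and $a_-$ otherwise.

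For a small $\beta>0$ we have $Ee^{\mp\beta(X_{a_\pm}-x)}\le\varrho<1$, uniformly in $x\in\mathcal C'$. Using $e^{\beta|y|}\le e^{\beta y}+e^{-\beta y}$, we get
$$\tilde E\big[e^{\beta|Y_{k+1}|}\mid Y_k\big]\le\varrho\,e^{\beta|Y_k|}+C.$$
Hence $\tilde P(|Y_k|>L)\le Ce^{-\beta L}$ for all $k$. Both arms have zero cost, so for every $m$ and $t_0$,
$$u_{m+k}(t_0+kx)\ge\tilde E\,u_m(t_0-Y_k).\tag{5.8}$$
Fix $m$ and $t_0$. For large $n$, every $t$ with $t/n\in\mathcal C$ has the form $t_0+(n-m)x$ with $x\in\mathcal C'$.

(1) Choose $L$ with $Ce^{-\beta L}\le1/2$, and take $m=0$ and $t_0=-L$. Then (5.8) gives $u_n(t)\ge e^{-2\lambda L}/2$. The upper bound is Lemma 2.1(2).

(2) The norms $\|u_n\|_\infty$ decrease by Lemma 2.1(1), and their limit $K$ is positive by part 1. Given a small $\varepsilon>0$, choose $L$ with $Ce^{-\beta L}\le\varepsilon$. By Lemma 2.1(3), there is $m$ such that $u_m$ differs by at most $\varepsilon$ at points of $\mathbb G$ within distance $L$ of each other. Choose $t_0\in\mathbb G$ with $u_m(t_0)\ge K-\varepsilon$.

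If $t=t_0+kx\in\mathbb G$, then $t_0-Y_k=t-S_k\in\mathbb G$. So (5.8) gives $u_n(t)\ge(1-\varepsilon)(K-2\varepsilon)$ for large $n$. The matching upper bound is $u_n(t)\le\|u_n\|_\infty$.

(3) We treat $x_+$; the other endpoint is symmetric. Fix $R>0$, let $k=\lfloor R\sqrt n\rfloor$, and pull $a_+$ in the first $n-k$ rounds. Under $\tilde P$, the ratio $(t_n-S_{n-k})/k$ converges in law to $x_++\sigma_+(z-\xi)/R$. Applying part 2 to $u_k$ gives
$$\liminf_n u_n(t_n)\ge K\,P\big(z<\xi<z+R(x_+-x_-)/\sigma_+\big).$$
Letting $R\to\infty$ proves the lower bound.

For the upper bound, choose $m$ with $\|u_m\|_\infty\le K+\varepsilon$. By Lemma 2.1(2), there is $L$ with $u_m\le\varepsilon$ outside $[-L,L]$. Then
$$u_n(t_n)\le\varepsilon+(K+\varepsilon)\sup_\theta\tilde P(S_{n-m}^\theta\ge t_n-L).$$
Using independent copies $X_i^\pm$ of $X_{a_\pm}$, write
$$S_k^\theta=\sum_{i\le k}X_i^++\Delta_k,\qquad \Delta_k=\sum_{i\le k}1_{\{\vartheta_i=a_-\}}(X_i^--X_i^+).$$
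For a small $\beta>0$, the process $e^{\beta\Delta_k}$ is a supermartingale. Thus $\tilde P(\Delta_k>n^{1/4})\to0$ uniformly in $k$ and $\theta$. By the central limit theorem, the supremum above has limit superior at most $\Phi(-z)$. ∎

### 5.4. Proof of Theorem 3.3

Put $u_n^B(t)=e^{\lambda t-n\Lambda(\lambda)}V_n^B(t)$, so that $u_n^B\le u_n$. Under (S), the variances of the $X_a$ are bounded below. Hence (5.1) applies to every block.

*Upper bound.* We show that $u_n^B\le A_B(n+1)^{-2^{-B}}$ for all $n\ge0$, with bounded constants $A_B\ge1$. For $B=1$ this follows from (2.1) and (5.1).

Suppose that it holds for $B$, and put $\beta=2^{-B}$. By Lemma 2.1(2), the region $|t|>C(m+1)$ contributes at most a constant to $\|u_m^B\|_*$. Hence
$$\|u_m^B\|_*\le CA_B(m+1)^{1-\beta}.$$
Consider a strategy with $B+1$ batches whose first block leaves $m$ rounds. Its normalized probability of success is at most $Eu_m^B(t-\Sigma)$, where $\Sigma$ is a sum of $n-m$ independent tilted rewards. This is at most $\sup u_m^B$, and for $m\le n/2$ we also use (5.1). With $C_2\ge2$ independent of $B$, we obtain
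$$Eu_m^B(t-\Sigma)\le A_B(m+1)^{-\beta}\min\Big\{1,\frac{C_2(m+1)}{\sqrt{n+1}}\Big\}\le A_BC_2^{\beta}(n+1)^{-\beta/2}.$$
The last step uses $\min\{1,y\}\le y^\beta$. So we may take $A_{B+1}=A_BC_2^{2^{-B}}$, and all these constants are at most $A_1C_2$.

*Lower bound.* We use only $a_\pm$ and work under $\tilde P$. For a large constant $L$, put $N_0=0$ and
$$N_i=\min\big\{n,\lceil L4^in^{2^{i-B}}\rceil\big\},\qquad1\le i\le B.$$
Counting from the end, block $i$ starts with $N_i$ rounds left and has length $N_i-N_{i-1}$. Empty blocks are omitted. Let $Y^{(i)}$ be the value of $S_k-kx$ at $k=n-N_i$, and put $d=\frac12\min\{x_+-x,\,x-x_-\}$.

Suppose that $|Y^{(i)}|\le dN_i$. Either $N_i=n$ and $Y^{(i)}=0$, or block $i$ has length at least $N_i/2$. In both cases we can split the block between the two arms so that the conditional mean of $Y^{(i-1)}$ has modulus at most $x_+-x_-$.

If $i\ge2$ and $N_{i-1}<n$, Chebyshev's inequality bounds the conditional probability that $|Y^{(i-1)}|>dN_{i-1}$ by
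$$CN_i/N_{i-1}^2\le C/(L4^i).$$
If $N_{i-1}=n$, this probability is zero. For large $L$, we therefore have $|Y^{(1)}|\le dN_1$ with probability at least $1/2$, whatever the value of $B$.

In the last block, one arm is pulled $k\ge N_1/2$ times. The contribution of the other arm lies within $C\sqrt{N_1}$ of its mean with probability at least $1/2$. By (S), the first arm is either nonlattice or integer valued with span one. The local limit theorem [9, Section 3.5] then shows that, for large $k$, the sum of its $k$ rewards gives mass at least $c/\sqrt k$ to each half-open unit interval within $C\sqrt k$ of its mean.

Now $\min\{n,4L\}\le N_1\le8Ln^{2^{1-B}}$. For large $L$ and $n$, it follows that
$$\tilde P(0\le Y^{(0)}<1)\ge c\,n^{-2^{-B}}.$$
On this event $u_0(-Y^{(0)})\ge e^{-\lambda}$, so (2.1) gives the lower bound. The last assertion of the theorem follows from Theorem 3.2(1). ∎

### 5.5. Proofs of the corollaries

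*Proof of Corollary 4.1.* Apply Theorem 3.1(2) to $\mathcal A$ and to $\{a^*\}$, at the least point of $\mathbb G$ that is at least $nx$. Both problems have $p=1$ and the same $\sigma$. In the second, $K=\|u_0\|_1$. In the first, $\|u_m\|_1$ is nondecreasing because $u_{m+1}\ge Eu_m(\cdot-X_{a^*})$. This proves the formula.

If the limit is $1$, then $\|u_1\|_1=\|u_0\|_1$. Hence $\max_aF_a[t,\infty)=F_{a^*}[t,\infty)$ for almost every $t\in\mathbb G$. By left continuity, or because the rewards are integers, this holds for all $t$, which is stochastic dominance. Conversely, under dominance, backward induction shows that always pulling $a^*$ is optimal. ∎

*Proof of Corollary 4.2.* Let $\mathcal A$ be the weakly compact set of centred laws carried by some interval of length one. The martingales in $\mathcal M$ are the reward processes of this bandit, and independent sums correspond to fixed schedules. It remains to verify (R) and compute $p$.

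A law $F\in\mathcal A$ is carried by $[-\rho,1-\rho]$ for some $\rho\in[0,1]$. Let $F^\rho$ be the centred law on the two endpoints. Its cumulant function is
$$g(\rho,s)=\log(1-\rho+\rho e^s)-\rho s.$$
Put $\Delta=\int(w+\rho)(1-\rho-w)\,F(dw)$. For smooth $f$, the error formula for linear interpolation gives
$$\tfrac12\Delta\min_{[-1,1]}f''\le\int f\,d(F^\rho-F)\le\tfrac12\Delta\max_{[-1,1]}f''.\tag{5.9}$$
Thus $\Lambda(s)=\max_\rho g(\rho,s)$. The function $g(\cdot,\lambda)$ is strongly concave on $[0,1]$, with maximizer $r$. This gives (4.1), and in particular $\Lambda$ is smooth at $\lambda$.

Taking $f(w)=e^{\lambda w}$ in (5.9) shows that $c_F\ge c\big((\rho-r)^2+\Delta\big)$. Taking $f(w)=w^je^{\lambda w}$ for $j=0,1,2$ shows that
$$|\operatorname{Var}X_F-g_{ss}(r,\lambda)|\le C(|\rho-r|+\Delta)\le C\sqrt{c_F}.$$
So (R) holds with $\sigma^2=g_{ss}(r,\lambda)$.

At $(r,\lambda)$ we compute
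$$g_{ss}=h\,r(1-r),\qquad g_{\rho s}=h-1,\qquad g_{\rho\rho}=-\lambda^2.$$
Therefore $v=g_{ss}-g_{\rho s}^2/g_{\rho\rho}=\sigma^2+(1-h)^2/\lambda^2$, which gives the stated value of $p$. Parts 1 and 3 of Theorem 3.1 complete the proof. ∎
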